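# ON THE LEARNABILITY OF CLASSES OF MINIMAL GRAMMARS WITHOUT LINEARITY OR FINITE ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dziemidowicz-Gryz showed how to learn the categorial grammars that are minimal for a linear preordering satisfying two compatibility conditions and a finite elasticity condition. We remove both linearity and finite elasticity, and we extend the result to grammars at most $j$ steps from minimal, for every $j$. One algorithm identifies the resulting languages for all such preorderings at once. None of the remaining conditions can be omitted.

**Keywords:** categorial grammar, unification, preordering, minimal grammar, identification in the limit.

## 1. Introduction

The discovery procedures of (Buszkowski & Penn, 1990) build categorial grammars from functor-argument structures by unifying types. Using them, Kanazawa (1996, 1998) showed that the $k$-valued, the least-valued and the least cardinality grammars are learnable from structures. Other classes of bounded lexical ambiguity are studied in (Costa Florêncio & Fernau, 2012).

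Dziemidowicz-Gryz (2015) considered the grammars that are minimal with respect to an abstract preordering $\preceq$. Her main theorem gives a learning function for this class under four assumptions: $\preceq$ is linear, it extends subsumption of grammars (G1), it is compatible with unification (G2), and the languages below any grammar form a class of finite elasticity (G3).

We prove that (G1) and (G2) alone suffice. The conclusion also becomes stronger in two ways. It covers the grammars that can be improved at most $j$ times in succession, for any fixed $j$. Moreover, a single algorithm, which has no access to $\preceq$, identifies the languages obtained from all these preorderings. Kanazawa's question about minimal grammars, which motivated her paper, concerns the case $j=0$ for one particular preordering, which compares the numbers of types assigned to each symbol.

The difficulty in the general case is that (G1) and (G2) only compare grammars related by substitutions. They do not imply that a grammar with fewer types is smaller. Our main step (Lemma 5.6) shows that they do imply this when the other grammar is sufficiently large and has no redundant entries. It follows that there are only finitely many minimal languages of each arity. The idea of learning a class by splitting it into finite parts according to arity is taken from (Béchet & Foret, 2006), where it is applied to $k$-valued non-associative Lambek grammars.

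Sections 2, 3 and 4 contain the definitions and the lemmas that involve no preordering. Section 5 contains the main theorem, a proof that its conditions are needed, and examples.

## 2. Learnability Theory

We follow (Gold, 1967) and (Kanazawa, 1998). Sentences will be functor-argument structures, and a grammar $G$ will generate the set of structures $FL(G)$ defined in section 4.

A *text* for a non-empty language $L$ is an infinite sequence whose set of terms is $L$. A *learning function* $\varphi$ is a partial map from non-empty finite sequences of sentences to grammars. It *converges to* $G$ on a text if its value is $G$ on all sufficiently long initial segments.

The function $\varphi$ *identifies* $L$ if on every text for $L$ it converges to a grammar generating $L$. It *learns* a class $\mathcal G$ if, for each $G\in\mathcal G$ and each text for $FL(G)$, it converges to a member of $\mathcal G$ generating $FL(G)$. A class learned by a computable function is *learnable*.

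We call $\varphi$ *consistent* if its value always generates the input sentences, and *set-driven* if the value depends only on the set of these sentences. It is *conservative* if a new sentence generated by the current value never changes that value.

A class of languages has *finite elasticity* if there are no sentences $s_0,s_1,\dots$ and members $L_0,L_1,\dots$ of the class such that each $L_n$ contains $s_0,\dots,s_{n-1}$ and omits $s_n$.

**Lemma 2.1.** (Gold, 1967; Kanazawa, 1998)
If $L_0\subsetneq L_1\subsetneq\cdots$ are non-empty languages, then no learning function identifies all the $L_n$ together with their union.

## 3. Unification

The *primitive types* are the constant $t$ and countably many variables. If $A$ and $B$ are types, then $B/A$ and $A\backslash B$ are *compound types*, with *argument* $A$ and *result* $B$. Iterated slashes $/$ associate to the left. We put $T_0=t$ and $T_{m+1}=T_m/t$.

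A primitive type has *arity* $0$ and *depth* $0$. For a compound type $C$ with argument $A$ and result $B$, they are
$$ar(C)=ar(B)+1,\qquad dp(C)=\max(dp(A),dp(B))+1 .$$
Let $\nu(d,p)$ be the number of types of depth at most $d$ over $p$ given primitive types.

A *substitution* replaces variables by types and fixes $t$. The substitution $[x:=C]$ replaces $x$ by $C$, and in this notation we write it after its operand. For a finite relation $R$ between types, let
$$Ker_R(\alpha)=\{(A,B)\in R:\alpha(A)=\alpha(B)\}.$$
If $Ker_R(\alpha)=R$, then $\alpha$ is a *unifier* of $R$. A relation with a unifier has a *most general unifier* $\mu$, such that every unifier has the form $\gamma\circ\mu$ (Lloyd, 1987).

**Lemma 3.1.**
If a set $S$ of types is closed under subtypes and $C\notin S$, then $\theta=[x:=C]$ is injective on $S$.

*Proof.* Let $A,B\in S$ and $\theta(A)=\theta(B)$. Suppose that $A=x\ne B$, so $\theta(B)=C$. If $x$ does not occur in $B$, then $C=B\in S$. If it does, then $C$ is a proper subtype of $\theta(B)$. Both are impossible, and the case $B=x\neq A$ is symmetric. If neither type is $x$, then they are the same primitive type, or they have the same main connective and induction applies to their arguments and results. $\square$

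## 4. Classical Categorial Grammars

Fix a finite alphabet $\Sigma$ with $l$ symbols. A *grammar* is a finite set $G$ of *entries* $(c,A)$, where $c\in\Sigma$ and $A$ is a type. The vector $v(G)\in\mathbb N^l$ lists the numbers of entries of the symbols. Vectors are compared componentwise.

Let $Tp(G)$ be the set of all subtypes of the types in the entries of $G$, and let $n(G)=|Tp(G)|$. The greatest arity and depth of a member of $Tp(G)$ are denoted by $ar(G)$ and $dp(G)$, both being $0$ for $G=\emptyset$. Clearly $dp(G)\le n(G)$ and $|G|\le l\,n(G)$.

Substitutions act on grammars entry by entry. We write $G_1\sqsubseteq G_2$ if some substitution maps $G_1$ into $G_2$ without identifying two entries.

The *structures* are the symbols of $\Sigma$ and the expressions $(X_1,X_2)_i$, where $X_1,X_2$ are structures and $i\in\{1,2\}$. Here $X_i$ is the *functor* and the other part is the *argument*. Every structure arises from a symbol, its *head*, by successive application to $m\ge0$ arguments. The *arity* of a structure is the greatest such $m$ among its substructures. For a non-empty set $L$ of structures, $ar(L)$ is the supremum of their arities.

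A *derivation* in $G$ is a structure with nodes labelled by types, subject to two rules:

- a leaf $c$ has a label $A$ with $(c,A)\in G$; it *uses* this entry;
- if a node $(X_1,X_2)_i$ has label $B$ and its argument has label $A$, then its functor has label $B/A$ for $i=1$, and $A\backslash B$ for $i=2$.

The labels of functor nodes are said to be *applied* in the derivation. A derivation *of* $A$ has root label $A$, and a *parse* is a derivation of $t$. The language $FL(G)$ consists of the structures that have a parse. Substitutions turn parses into parses, so $FL(G)\subseteq FL(\theta(G))$ for every $\theta$.

Let $D$ be a finite set of structures. Label their roots by $t$, all their argument nodes by distinct variables, and the functor nodes as the second rule requires. The entries read off the leaves form the *general form* $GF(D)$. For example, the general form of $(\dots((c,b_1)_1,b_2)_1\dots,b_p)_1$ is
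$$St(c;b_1,\dots,b_p)=\{(c,\,t/z_p/\cdots/z_1),\ (b_1,z_1),\dots,(b_p,z_p)\},$$
where $z_1,\dots,z_p$ are distinct variables. The symbols need not be distinct.

**Proposition 4.1.** (Buszkowski, 1987; Buszkowski & Penn, 1990; see Kanazawa, 1998)
The relations $X\in FL(G)$ and $FL(G)\subseteq FL(G')$ are decidable. For every finite $D$, $FL(GF(D))=D$.

We call a grammar $G$

- *trim*, if $G\neq\emptyset$ and every member of $Tp(G)$ is a label in some parse;
- *looped*, if some parse has the label $t$ at a node other than the root;
- *presentable*, if $G=\alpha(GF(D))$ for some substitution $\alpha$ and some finite $D$.

Every entry of a presentable grammar is used in a parse. The same holds for a trim grammar: given an entry $(c,A)$, replace a subderivation of $A$ in some parse by the leaf $c$.

**Lemma 4.2.**
A grammar $G$ is presentable in each of the following cases:

(i) deleting any entry of $G$ changes $FL(G)$;

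(ii) $G$ is looped and each of its entries is used in a parse.

*Proof.* It suffices to find finitely many parses, with pairwise distinct structures, which together use all entries. Indeed, let $D$ be the set of these structures, and let $\alpha$ send the variable of each argument node to the label of that node. Then $\alpha(GF(D))=G$.

In case (i), choose for each entry a structure in $FL(G)$ all of whose parses use it. Then take one parse for each distinct structure chosen.

In case (ii), choose for each entry a parse using it. Since $G$ is looped, every parse is a proper subderivation of another parse. So the chosen parses can be enlarged until their sizes are pairwise distinct. $\square$

Let $\Delta$ be a non-empty set of parses of $G$, and let $\Lambda(\Delta)\subseteq Tp(G)$ be the set of their labels. We define a map $\pi$ on $\Lambda(\Delta)$ which forgets the inner form of the types not applied in $\Delta$:

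- $\pi(t)=t$;
- $\pi(B/A)=\pi(B)/\pi(A)$ and $\pi(A\backslash B)=\pi(A)\backslash\pi(B)$, if the compound type in question is applied in $\Delta$;
- $\pi(A)=x_A$ for every other label $A$, where the $x_A$ are distinct variables.

Let $G_\Delta$ consist of the entries $(c,\pi(A))$ such that $(c,A)$ is used in $\Delta$.

**Lemma 4.3.**
The map $\pi$ is a bijection from $\Lambda(\Delta)$ onto $Tp(G_\Delta)$. It does not increase arity, and it turns the members of $\Delta$ into parses of $G_\Delta$. The grammar $G_\Delta$ is trim, and $G_\Delta\sqsubseteq G$. If $\Delta$ contains all parses of $G$, then $FL(G_\Delta)=FL(G)$.

*Proof.* The substitution $x_A\mapsto A$ is a left inverse of $\pi$. Hence $\pi$ is injective, it does not increase arity, and $G_\Delta\sqsubseteq G$. By definition $\pi$ respects every application made in $\Delta$, so it gives parses of $G_\Delta$. Their set of labels is $\pi(\Lambda(\Delta))$. This set is closed under subtypes and contains the types of all entries of $G_\Delta$, so it equals $Tp(G_\Delta)$. The remaining claims follow. $\square$

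**Lemma 4.4.**
Every structure in $FL(G)$ has arity at most $ar(G)$. If $G$ is trim, then $ar(FL(G))=ar(G)$ and $n(G)\le(ar(G)+1)|G|$.

*Proof.* A head with $m$ arguments must have a type of arity at least $m$. This proves the first claim.

Let $G$ be trim and let $A\in Tp(G)$ have arity $m$. Apply a derivation of $A$ to derivations of its $m$ successive arguments. This gives a derivation of a primitive type in $Tp(G)$, which can be inserted into a parse. So $ar(FL(G))\ge m$.

Finally, every label arises from the type of an entry by taking results at most $ar(G)$ times. $\square$

A parse is *thin* if no type is the result of more than two distinct types applied in it.

**Lemma 4.5.**
Let $G$ be trim. Every member of $Tp(G)$ is a label in a thin parse, and every entry is used in a thin parse. If $G$ is looped, then some thin parse has the label $t$ at a node other than the root.

*Proof.* We define a derivation $\kappa(A)$ of each $A\in Tp(G)$ by induction on the least size of a derivation of $A$. Take a smallest derivation of $A$. Unless it is a leaf, replace its two immediate subderivations, say of $B$ and $C$, by $\kappa(B)$ and $\kappa(C)$. Every subderivation of $\kappa(A)$ is again of the form $\kappa(B)$. So, in all these derivations together, each type is the result of at most one applied type.

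Now consider any parse and a node $u$ with label $A$. While two proper ancestors of $u$ have equal labels, replace the subderivation at the upper one by that at the lower one. This does not turn a non-root $u$ into the root. Next, replace each subderivation branching off the path to $u$ by the corresponding $\kappa(B)$. At $u$ put either $\kappa(A)$ or a leaf using a prescribed entry $(c,A)$.

For each result type, the path contributes at most one applied type, and so do the derivations $\kappa(B)$. Hence the parse obtained is thin. $\square$

The next lemma covers any grammar by a small one. Its device of increasing thresholds is similar to that used for vector addition systems in (Rackoff, 1978).

**Lemma 4.6.**
There is a computable function $K$ such that, for every grammar $G$ with $ar(G)\le r$, some grammar $H$ satisfies
$$FL(G)\subseteq FL(H),\qquad v(H)\le v(G),\qquad |H|\le K(r).$$

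*Proof.* Put $m_0=0$, $m_{i+1}=(2rlm_i+2)^{r+1}$ and $K(r)=l\,m_{l+1}$. Let $I_i$ be the set of symbols with at most $m_i$ entries in $G$. These sets form an increasing chain, so $I_i=I_{i+1}$ for some $i\le l$. Call this set $I$.

Let $O$ consist of the compound types obtained from the types of the symbols in $I$ by taking results zero or more times. Then $|O|\le rlm_i$. Put $\lambda(A)=t$ for $A\notin O$. On $O$, put $\lambda(B/A)=\lambda(B)/\lambda(A)$ and $\lambda(A\backslash B)=\lambda(A)\backslash\lambda(B)$. The range $S$ of $\lambda$ has at most $rlm_i+1$ members.

For $c\in I$, let $H$ contain the entries $(c,\lambda(A))$ with $(c,A)\in G$. To each $c\notin I$, let $H$ assign all types built from a member of $S$ by successively adding at most $r$ arguments from $S$, each on either side. There are at most
$$\sum_{h\le r}|S|(2|S|)^h\le(2|S|)^{r+1}\le m_{i+1}$$
such types, whereas $c\notin I_{i+1}$ has more than $m_{i+1}$ entries in $G$. Thus $v(H)\le v(G)$ and $|H|\le K(r)$.

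We show by induction that a structure with a derivation of $A$ in $G$ has a derivation of $\lambda(A)$ in $H$. Let its head $c$ take arguments with labels $A_1,\dots,A_h$, where $h\le r$. By induction, these arguments have derivations of $\lambda(A_1),\dots,\lambda(A_h)$ in $H$. If $c\in I$, then the $h$ types applied to them lie in $O$, so $\lambda$ respects these applications. If $c\notin I$, then $H$ gives $c$ a type which takes $\lambda(A_1),\dots,\lambda(A_h)$ on the required sides and returns $\lambda(A)$. Since $\lambda(t)=t$, we obtain $FL(G)\subseteq FL(H)$. $\square$

## 5. Classes of minimal grammars with respect to admissible preordering relations

Let $\preceq$ be a preordering, that is, a reflexive and transitive relation, on the set of grammars. We write $G\prec G'$ if $G\preceq G'$ and $G'\not\preceq G$. For a finite set $D$ of structures, let $R_D$ consist of the pairs of types that $GF(D)$ assigns to a common symbol. The conditions of (Dziemidowicz-Gryz, 2015) are as follows.

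**(G1)** If $G_1\sqsubseteq G_2$, then $G_1\preceq G_2$.

**(G2)** For all finite $D$ and all substitutions $\alpha,\beta$:

- **(C1)** if $Ker_{R_D}(\alpha)\subsetneq Ker_{R_D}(\beta)$, then $\beta(GF(D))\prec\alpha(GF(D))$;
- **(C2)** if $Ker_{R_D}(\alpha)=Ker_{R_D}(\beta)$, then $\beta(GF(D))\preceq\alpha(GF(D))\preceq\beta(GF(D))$.

**(G3)** For every $G$, the class $\{FL(G'):G'\preceq G\}$ has finite elasticity.

We call $\preceq$ *admissible* if it satisfies (G1) and (G2). Neither linearity nor (G3) is required.

For $j\ge0$, let $\mathcal G^j_{min,\preceq}$ be the class of grammars $G$ for which there is no chain
$$G_j\prec\dots\prec G_0\prec G\quad\text{with}\quad FL(G)\subseteq FL(G_i)\ \text{ for all } i\le j. \tag{1}$$
For $j=0$ this is the class $\mathcal G_{min,\preceq}$ of *minimal* grammars.

Until the end of Theorem 5.8, $\preceq$ is admissible. All numerical bounds below are independent of $\preceq$.

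**Lemma 5.1.**
If $G$ is presentable and $\theta$ is a substitution, then $\theta(G)$ is presentable and $\theta(G)\preceq G$. If moreover $|\theta(G)|<|G|$, then $\theta(G)\prec G$.

*Proof.* Let $G=\alpha(GF(D))$. Then $Ker_{R_D}(\alpha)\subseteq Ker_{R_D}(\theta\circ\alpha)$, and the inclusion is proper exactly when $\theta$ identifies two entries of $G$. Apply (C1) or (C2). $\square$

In Lemmas 5.2–5.5 we fix a number $k\geq 1$ and a grammar $H$ with $|H|\le k$. A grammar $G$ is *good* if it is trim, looped, and $v(H)\le v(G)$. Good grammars are presentable by Lemma 4.2. A *copy of $H$* in $G$ is a subset of $G$ with the same vector as $H$.

Our aim is to show that $H\prec G$ for large good $G$. We first show that two spare entries allow us to rewrite the other entries at will.

**Lemma 5.2.**
Let $G$ be presentable and let $P\subseteq G$ be good. Suppose that $(c_1,A_1)$ and $(c_2,A_2)$ are distinct entries of $G\setminus P$, and that some variable $x$ occurs in $P$ but in neither $A_1$ nor $A_2$. Then $H\preceq G$.

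*Proof.* Choose $T=T_m\notin Tp(G)$ and new variables $y_1,y_2$. Put
$$G_1=P[x:=T/y_2/y_1]\cup\{(c_1,y_1),(c_2,y_2)\},$$
$$G_2=P\cup\{(c_1,t/y_2),(c_2,y_2)\}.$$
We prove that $H\preceq G_2\preceq G_1\preceq G$.

The substitution $\theta=[x:=T/A_2/A_1]$ fixes $A_1$ and $A_2$, and it is injective on $Tp(G)$ by Lemma 3.1. So $\theta(P)\cup\{(c_1,A_1),(c_2,A_2)\}$ is a subset of $\theta(G)$ with $|P|+2$ entries. This subset equals $G_1[y_1:=A_1,\,y_2:=A_2]$, and $|G_1|\le|P|+2$. Hence $G_1\sqsubseteq\theta(G)\preceq G$.

The parses of $P$ yield parses of $G_1$. They show that $G_1$ is looped, and they use all its entries coming from $P$. A derivation of $x$ in $P$ yields a derivation of $T/y_2/y_1$ in $G_1$. Applying it to $c_1$, to $c_2$ and then to $m$ parses, we obtain a parse using the other two entries. So $G_1$ is presentable by Lemma 4.2. Now
$$G_2[x:=T/y_2/(t/y_2)]=G_1[y_1:=t/y_2],$$
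and the substitution on the left is injective on $Tp(G_2)$ by Lemma 3.1. Hence $G_2\sqsubseteq G_1[y_1:=t/y_2]\preceq G_1$.

The grammar $G_2$ is also presentable by Lemma 4.2, since a parse of $(c_1,c_2)_1$ uses its two new entries. Let $(b_1,E_1),\dots,(b_p,E_p)$ be the entries of $H$, and let $(b_1,B_1),\dots,(b_p,B_p)$ be those of a copy of $H$ in $P$. Put $W=St(c_2;b_1,\dots,b_p)$ and $C=t/B_p/\cdots/B_1$.

The substitution $z_i\mapsto B_i$ maps $W$ into $G_2[y_2:=C]$. It identifies no entries, because the $(b_i,B_i)$ are distinct and each $B_i$ is a proper subtype of $C$. So $W\preceq G_2$. Finally, $W$ is presentable, and therefore
$$H\subseteq W[z_1:=E_1,\dots,z_p:=E_p]\preceq W .$$
By (G1), $H\preceq G_2$. $\square$

For a set $V$ of variables, let $\tau_V$ be the substitution which fixes the members of $V$ and sends all other variables to $t$. It preserves the arity and the depth of each type, and it maps $Tp(G)$ onto $Tp(\tau_V(G))$.

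**Lemma 5.3.**
For every good $G$ there is a set $V_0$ of at most $k^2$ variables such that $\tau_V(G)$ is good whenever $V\supseteq V_0$.

*Proof.* Fix a copy of $H$ in $G$. For each pair of its entries with the same symbol, view their two types as trees, and choose a common position where they carry different signs (connectives or primitive types). Put the variables found at these positions into $V_0$. Then $|V_0|\le k(k-1)$. For $V\supseteq V_0$, the substitution $\tau_V$ leaves the chosen signs unchanged, so it is injective on the copy. It also keeps the grammar trim and looped. $\square$

**Lemma 5.4.**
There is a non-decreasing function $\xi$, computable uniformly in $k$, such that $H\prec G$ for every good $G$ with $dp(G)\le d$ and $n(G)>\xi(d)$.

*Proof.* Put
$$q=l\,\nu(d,k^2+4),\qquad w=2^dq,\qquad \xi(d)=\nu(d,k^2+6w+2).$$
If $|V|\le k^2+3$, then $|\tau_V(G)|\le q$. Any set of at most $q$ entries of $G$ contains at most $w$ variables.

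Take $V_0$ from Lemma 5.3. Let $Y$ be the set of variables of $G$ outside $V_0$, and let $m=|Y|$. Since $n(G)>\xi(d)$, more than $k^2+6w+2$ primitive types occur in $G$. So $m>6w+1$, and in particular $|G|>q$.

For $x\in Y$, the grammar $P_x=\tau_{V_0\cup\{x\}}(G)$ is good. It contains $x$ and no other variable of $Y$. By picking one preimage of each of its entries, choose $S_x\subseteq G$ with $|S_x|\le q$ and $\tau_{V_0\cup\{x\}}(S_x)=P_x$.

There are $m(m-1)(m-2)$ triples $(x_1,x_2,x_3)$ of distinct members of $Y$. At most $6mw(m-2)$ of them have some $x_i$ occurring in some $S_{x_h}$ with $h\ne i$. As $6w<m-1$, we can fix a triple for which this does not happen.

Put $V=V_0\cup\{x_1,x_2,x_3\}$ and $G'=\tau_V(G)$. Since $|G'|\le q<|G|$, Lemma 5.1 shows that $G'$ is presentable and $G'\prec G$. On $S_{x_i}$ the substitution $\tau_V$ agrees with $\tau_{V_0\cup\{x_i\}}$, so $P_{x_i}\subseteq G'$ for $i=1,2,3$.

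Choose an entry of $P_{x_1}$ containing $x_1$ and an entry of $P_{x_2}$ containing $x_2$. They are distinct, they lie outside $P_{x_3}$, and they do not contain $x_3$. Lemma 5.2, with $P=P_{x_3}$ and $x=x_3$, gives $H\preceq G'\prec G$. $\square$

By Lemma 4.5, every good grammar $G$ has a *basis*. By this we mean a set of at most $k+1$ thin parses which use all entries of some copy of $H$, and one of which has the label $t$ at a non-root node. If $\Delta$ includes a basis, then Lemma 4.3 shows that $G_\Delta$ is good and $G_\Delta\preceq G$.

We shall use the sunflower lemma of (Erdős & Rado, 1960): among more than $s!\,(m-1)^s$ distinct sets, each with at most $s$ elements, there are $m$ whose pairwise intersections are all equal.

**Lemma 5.5.**
There is a non-decreasing function $\eta$, computable uniformly in $k$, with the following property. If $G$ is good, no thin parse of $G$ has more than $s$ distinct labels, and $n(G)>\eta(s)$, then $H\prec G$.

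*Proof.* Put
$$d=((k+2)s+1)(s+1),\qquad m=\xi(d)+2,\qquad \eta(s)=s\cdot s!\,(m-1)^s .$$
By Lemma 4.5, the label sets of the thin parses cover $Tp(G)$. So there are more than $s!\,(m-1)^s$ such sets. Hence there are thin parses $\delta_1,\dots,\delta_m$ with distinct label sets $\Lambda_1,\dots,\Lambda_m$, any two of which have the same intersection $\Lambda_*$.

Let $\Delta_0$ be a basis and let $\Delta=\Delta_0\cup\{\delta_1,\dots,\delta_m\}$. The sets $\Lambda_h\setminus\Lambda_*$ are disjoint, and at most one of them is empty. So $n(G_\Delta)\ge m-1>\xi(d)$.

To bound $dp(G_\Delta)$, consider a sequence of labels $A_0,\dots,A_e$ such that, for $i<e$, the type $A_i$ is applied in $\Delta$ and $A_{i+1}$ is its argument or its result. By the definition of $\pi$, $dp(G_\Delta)$ is the greatest possible $e$. The terms of the sequence are distinct.

Put $Z=\Lambda_*\cup\Lambda(\Delta_0)$, so $|Z|\le(k+2)s$. A term $A_i\notin Z$ is a label of exactly one parse in $\Delta$, say $\delta_h$. If $i<e$, then it is applied in $\delta_h$, and so $A_{i+1}\in\Lambda_h$. Thus every run of consecutive terms outside $Z$ lies within a single $\Lambda_h$, and has at most $s$ terms. It follows that $e+1\le|Z|+(|Z|+1)s\le d$.

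Lemma 5.4 now gives $H\prec G_\Delta\preceq G$. $\square$

**Lemma 5.6.**
There is a computable function $F$ with the following property. Let $G$ be trim and presentable, with $ar(G)\le r$ and $|G|>F(k,r)$. Then $H\prec G$ for every grammar $H$ with $|H|\le k$ and $v(H)\le v(G)$.

*Proof.* Let $G$ be trim and presentable with $ar(G)\le r$. Suppose that $|H|\le k$ and $v(H)\le v(G)$, but $H\not\prec G$. We bound $|G|$ in terms of $k$ and $r$. If $G$ has no compound type, then $Tp(G)=\{t\}$ and $|G|\le l$. So assume that it has one.

*Step 1.* Put $r'=2r+1$. We find a good $G_0\preceq G$ with $v(G_0)=v(G)$ and $ar(G_0)\le r'$.

If $G$ has no variable, then $Tp(G)$ contains $t/t$ or $t\backslash t$. Applying a derivation of this type to a parse shows that $G$ is looped, and we take $G_0=G$.

If $G$ has a variable $x$, take $G_0=G[x:=T_{r+1}]$. Then $G_0\preceq G$ and $ar(G_0)\le r'$. Since $T_{r+1}\notin Tp(G)$, Lemma 3.1 gives $v(G_0)=v(G)$. The set $Tp(G_0)$ consists of $T_0,\dots,T_r$ and the images of the members of $Tp(G)$. The images are labels in parses. A derivation of $T_{r+1}$ applied to $r+1$ parses is a parse which contains all the labels $T_0,\dots,T_r$ and has $t$ at a non-root node. So $G_0$ is trim and looped.

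*Step 2.* We define good grammars $G_0\succeq G'_0\succeq G_1\succeq G'_1\succeq\cdots$ of arity at most $r'$.

Given $G_i$, take the set $V_0$ that Lemma 5.3 provides for it, and put $G'_i=\tau_{V_0}(G_i)$. Let $\Delta_i$ consist of a basis of $G'_i$ and one thin parse of $G'_i$ with the greatest possible number of distinct labels. Put $G_{i+1}=(G'_i)_{\Delta_i}$.

Since $H\not\prec G$, the grammar $H$ is not strictly below any of these grammars. We have $dp(G_i)=dp(G'_i)\le n(G'_i)$, so Lemma 5.4 gives $n(G_i)\le\xi(n(G'_i))$. No thin parse of $G'_i$ has more than $n(G_{i+1})$ distinct labels, so Lemma 5.5 gives $n(G'_i)\le\eta(n(G_{i+1}))$. Therefore
$$n(G_i)\le\xi(\eta(n(G_{i+1}))). \tag{2}$$

*Step 3.* We bound $n(G_{r'+1})$. Let $\pi$ be the map that defines $G_{i+1}$. Call $A\in\Lambda(\Delta_i)$ *intact* if $ar(\pi(A))=ar(A)$.

The grammar $G'_i$ has at most $k^2+1$ primitive types. An intact compound type is applied in $\Delta_i$, and its result is intact. Since $\Delta_i$ consists of at most $k+2$ thin parses, each type is the result of at most $2k+4$ types applied in $\Delta_i$. So the number of intact types is at most
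$$J=(k^2+1)\sum_{e=0}^{r'}(2k+4)^e .$$

Let $h_i$ be the number of types in $Tp(G_i)$ of arity greater than $r'-i$. Then $h_0=0$, and $Tp(G'_i)$ has at most $h_i$ types of arity greater than $r'-i$. If $ar(\pi(A))>r'-i-1$, then either $ar(A)>r'-i$ or $A$ is intact. Hence $h_{i+1}\le h_i+J$, and
$$n(G_{r'+1})=h_{r'+1}\le(r'+1)J .$$

Applying (2) $r'+1$ times, we obtain
$$|G|=|G_0|\le l\cdot(\xi\circ\eta)^{r'+1}\big((r'+1)J\big),$$
where the exponent denotes iteration. The right side is at least $l$, and we take it as $F(k,r)$. $\square$

**Lemma 5.7.**
There is a computable function $M$ with the following property. If a non-empty language $L$ of arity $r$ is generated by a member of $\mathcal G^j_{min,\preceq}$, then it is generated by a trim member with at most $M(j,r)$ entries.

*Proof.* By (G1) and transitivity,
$$\text{if }\ G'\sqsubseteq G\in\mathcal G^j_{min,\preceq}\ \text{ and }\ FL(G')=FL(G),\ \text{ then }\ G'\in\mathcal G^j_{min,\preceq}. \tag{3}$$
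Choose $G\in\mathcal G^j_{min,\preceq}$ generating $L$ with the fewest entries. By (3) and Lemma 4.3, we may take $G$ to be trim. By (3), deleting any entry changes its language, so $G$ is presentable by Lemma 4.2. By Lemma 4.4, $ar(G)=r$.

Put $k=K(r)+j+2$ and $M(j,r)=\max(lk,F(k,r))$. Suppose that $|G|>M(j,r)$. Then some symbol $c$ has more than $k$ entries in $G$.

Let $H=\{(b_1,E_1),\dots,(b_p,E_p)\}$, with $p=|H|\le K(r)$, be given by Lemma 4.6. Put
$$W=St(c;b_1,\dots,b_p,\underbrace{c,\dots,c}_{j+1}),$$
with variables $z_1,\dots,z_{p+j+1}$ not occurring in $H$. Then $|W|\le k$ and $v(W)\le v(G)$. So $W\prec G$ by Lemma 5.6.

Define
$$W_0=W[z_1:=E_1,\dots,z_p:=E_p],\qquad W_i=W_{i-1}[z_{p+i}:=z_{p+i+1}]\quad(1\le i\le j).$$
The step to $W_i$ identifies the entries $(c,z_{p+i})$ and $(c,z_{p+i+1})$. By Lemma 5.1,
$$W_j\prec\dots\prec W_0\preceq W\prec G .$$
Every $W_i$ includes $H$, so $L\subseteq FL(W_i)$. This is a chain of the form (1), a contradiction. $\square$

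We now define the learning functions. Fix $j$. For each $r$, put $N=(r+1)M(j,r)$. Let $\mathcal C_r$ be the finite set of grammars of arity at most $r$ and depth at most $N$ that contain only the first $N$ variables. List $\mathcal C_r$ so that $G$ precedes $G'$ whenever $FL(G)\subsetneq FL(G')$. By Proposition 4.1, such a list can be computed from $r$.

Fix also an enumeration of the pairs in the relation $\prec$. A grammar $G$ is *rejected at stage $i$* if the first $i$ pairs contain all the links of some chain (1) for $G$.

Given a sequence $\langle X_0,\dots,X_i\rangle$, put $D=\{X_0,\dots,X_i\}$ and $r=ar(D)$. We define:

- $\psi_j(\langle X_0,\dots,X_i\rangle)$ is the first $G\in\mathcal C_r$ with $D\subseteq FL(G)$;
- $\varphi_{j,\preceq}(\langle X_0,\dots,X_i\rangle)$ is the first $G\in\mathcal C_r$ with $D\subseteq FL(G)$ that is not rejected at stage $i$, if there is one.

The function $\psi_j$ does not depend on $\preceq$.

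**Theorem 5.8.**
Let $j\ge0$, and let $\preceq$ be any preordering satisfying (G1) and (G2).

(i) The function $\varphi_{j,\preceq}$ learns $\mathcal G^j_{min,\preceq}$. If $\prec$ is recursively enumerable, then $\mathcal G^j_{min,\preceq}$ is learnable.

(ii) The function $\psi_j$ is total, computable, consistent, set-driven and conservative. It identifies every non-empty language generated by a member of $\mathcal G^j_{min,\preceq}$.

*Proof.* Let $L$ be such a language, and consider a text for $L$. By Lemma 4.4, $r=ar(L)$ is finite. By Lemmas 5.7 and 4.4, $L$ is generated by some $G^*\in\mathcal G^j_{min,\preceq}$ with $ar(G^*)=r$ and $n(G^*)\le N$. By (3) we may rename its variables, and so assume that $G^*\in\mathcal C_r$.

Since $\mathcal C_r$ is finite, the following hold at all sufficiently late stages:

- $ar(D)=r$;
- a grammar $G\in\mathcal C_r$ satisfies $D\subseteq FL(G)$ exactly when $L\subseteq FL(G)$;
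- a grammar $G\in\mathcal C_r$ is rejected exactly when $G\notin\mathcal G^j_{min,\preceq}$.

Thus $\psi_j$ converges to the first $G\in\mathcal C_r$ with $L\subseteq FL(G)$, and $\varphi_{j,\preceq}$ converges to the first such $G$ in $\mathcal G^j_{min,\preceq}$. In both cases $G^*$ is a candidate, and it precedes every $G$ with $L\subsetneq FL(G)$. So both limits generate $L$.

By Proposition 4.1, $\psi_j$ is computable, and so is $\varphi_{j,\preceq}$ when the enumeration of $\prec$ is computable.

For every $r$, the set $\mathcal C_r$ contains the grammar that assigns to each symbol all types built from $t$ by adding at most $r$ arguments $t$. This grammar generates all structures of arity at most $r$, so $\psi_j$ is total. It is consistent and set-driven by definition. Finally, a structure generated by the current value has arity at most $ar(D)$, by Lemma 4.4. Adding it changes neither the list nor its first consistent member. So $\psi_j$ is conservative. $\square$

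For $j=0$ and a linear $\preceq$ satisfying (G3), part (i) gives the learnability result of (Dziemidowicz-Gryz, 2015, Theorem 5.9). Her learning function also consults $\prec$, and so it likewise needs an effective $\prec$ to be an algorithm. Part (ii) needs no effectiveness assumption. Our bounds are very large, and we make no claim of efficiency.

The remaining conditions cannot be omitted.

**Proposition 5.9.**
Let $l\ge3$. For each of (G1), (C1), (C2), there is a preordering that satisfies the other two conditions and whose class of minimal grammars is learned by no learning function.

*Proof.* Let $c,f,g$ be distinct symbols, and define
$$X_0=(g,c)_1,\qquad X_{m+1}=(((f,c)_1,(c,c)_1)_1,X_m)_1 .$$
Take distinct variables $x_0,x_1,\dots,s_1,s_2,\dots,y,z$. Put $s_0=t$, $A_0=x_0$ and $A_{i+1}=x_{i+1}/A_i$. Let $Q_n$ consist of the entries
$$(c,A_i),\ (g,s_i/A_i)\quad(i\le n),\qquad (f,\,s_i/s_{i+1}/x_{i+1}/A_i)\quad(i<n).$$
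We call $i$ the *index* of these entries. Let
$$Q=\{(c,y),\ (c,z/y),\ (g,t/y),\ (f,t/t/z/y)\}.$$
Then $FL(Q_n)=\{X_0,\dots,X_n\}$ and $FL(Q)=\{X_m:m\ge0\}$. By Lemma 2.1, it suffices to make each of these the language of a minimal grammar.

*Without (C1).* Let $G\preceq G'$ hold for all $G,G'$. Then every grammar is minimal.

*Without (G1).* Let $G\preceq G'$ mean that either $G=G'$, or both are presentable and $|G|\le|G'|$. This satisfies (G2). Add to any grammar an entry whose type is a new variable. No parse uses this entry. So the new grammar has the same language and is not presentable, and hence it is minimal.

*Without (C2).* Let $\mathcal F$ be the class of grammars $G$ with $G\sqsubseteq Q_n$ for some $n$. Give $G$ rank $0$ if $G\in\mathcal F$, and rank $|G|$ otherwise. Compare grammars by rank. This preordering is linear and satisfies (G1).

We claim that no substitution identifies two entries of a presentable $G\in\mathcal F$. The entries of $G$ inherit indices from their images in $Q_n$, and each of them is used in a parse. A parse of $Q_n$ that uses an entry of index $m$ applies $(c,A_{i+1})$ to $(c,A_i)$ for every $i<m$. It also applies each entry of $f$ or $g$ that it uses to the entry of $c$ with the same index.

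So the indices of the types $A'_i$ of $c$ in $G$ form an initial segment, and $A'_i$ is the argument of $A'_{i+1}$. Likewise, a type of $f$ or $g$ with index $i$ has argument $A'_i$. No type unifies with a proper subtype of itself, which proves the claim.

To verify (C1), let $Ker_{R_D}(\alpha)\subsetneq Ker_{R_D}(\beta)$, and let $\mu$ be a most general unifier of $Ker_{R_D}(\alpha)$. Both $\alpha$ and $\beta$ factor through $\mu$, and $Ker_{R_D}(\mu)=Ker_{R_D}(\alpha)$. So $\mu(GF(D))\sqsubseteq\alpha(GF(D))$, and some substitution identifies two entries of $\mu(GF(D))$. By the claim, $\alpha(GF(D))\notin\mathcal F$. As $\beta(GF(D))$ has fewer entries, it has smaller rank.

Each $Q_n$ has rank $0$ and so is minimal. A grammar generating all the $X_m$ lies outside $\mathcal F$. It has at least four entries, since $(c,c)_1$ requires two types for $c$. Hence $Q$ is minimal as well. $\square$

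We end with three examples of the scope of Theorem 5.8.

**Example 1.**
Take any preordering of $\mathbb N^l$ in which $u$ is strictly below $u'$ whenever $u\le u'$ and $u\ne u'$. Comparing grammars by their vectors gives an admissible preordering. For $l\ge2$, the componentwise order, which defines Kanazawa's minimal grammars, is not linear. The lexicographic order is linear but violates (G3). Indeed, all grammars that omit the first symbol lie below any grammar that contains it, and they generate all finite sets of structures over the other symbols. Theorem 5.8 applies to both orders.

**Example 2.**
An admissible preordering need not respect vectors. Give $G$ rank $0$ if $G\sqsubseteq\Sigma\times\{t\}$, and rank $|G|$ otherwise. Comparison by rank satisfies (G1). It satisfies (G2), because $\alpha(GF(D))$ has rank $0$ exactly when $D\subseteq\Sigma$, and in that case all kernels coincide. For distinct symbols $a,b,c$ we have
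$$\{(a,t),(b,t),(c,t)\}\prec\{(a,t/x),(b,x)\},$$
although the grammar on the left has the larger vector. So Lemma 5.6 fails without its size threshold.

**Example 3.**
For the componentwise order, every strict descent lowers the number of entries. Hence $\mathcal G^j_{min,\preceq}$ contains all minimal grammars and all grammars with at most $j$ entries. These learnable classes form an increasing sequence whose union is the class of all categorial grammars. By Lemma 2.1 and Proposition 4.1, no function identifies all the languages of that union. So the class of languages covered by Theorem 5.8 grows strictly for infinitely many $j$.
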